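# The Optimal Size of Convex Programs for Approximately Training Deep Threshold Networks

Claude

*Autonomous unpublished manuscript*

## Abstract

Ergen et al. (2023) showed that training a parallel deep threshold network with weight decay is equivalent to a Lasso problem. However, the number of its columns is a power of the sample size $n$, and the exponent grows with the dimension and the layer widths. We determine how far this exponent can be lowered when a factor $\alpha$ may be lost in the training objective. Let $d$ be the dimension and $m$ the first-layer width of a subnetwork. For $2\le\alpha\le 2^d$, we prove that the smallest Lasso problem has $n^{\Theta(d+dm/\log\alpha)}$ columns in the worst case, whatever the depth and the other widths. When also $\alpha\ge dm$, the lower bound holds for every linear or semidefinite program. As $\alpha$ grows, the optimal exponent tends to exactly $d$. The lower bounds use no complexity assumptions.

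## 1 Introduction

Convex reformulations allow several neural network architectures to be trained to global optimality. They are particularly attractive for the threshold activation

$$\sigma(x):=\mathbb 1\{x\ge 0\},$$

whose derivative gives gradient methods no information. Ergen et al. (2023) proved that regularized training of a parallel threshold network is a Lasso problem with one column for each output pattern of a subnetwork. For data of rank $r$ and hidden widths $m_l$, they bounded the number of columns by $\mathcal O(n^{r\prod_l m_l})$. This is too many to enumerate in practice, so their Lasso experiments keep a random subset. We ask how small a convex program can be while still approximating the training problem. Our main result is a tight tradeoff: the excess of the exponent over $\mathcal O(d)$ is inversely proportional to the logarithm of the approximation factor.

### 1.1 Why is counting patterns not enough?

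The number of patterns does not by itself limit the size of a convex program:

- A smaller Lasso problem may use columns that are not patterns. Our upper bound does so.
- Auxiliary variables can save exponentially. When all $2^n$ patterns occur, Ergen et al. (2023, Theorem 2.3) obtain a program of size $\mathcal O(n)$.
- Most patterns may be short combinations of a few others, so that they matter only for exact training.

### 1.2 Related Work

The convex approach through hyperplane arrangements originates with Pilanci & Ergen (2020). Zeger et al. (2024) describe Lasso dictionaries for deep networks on one-dimensional data. Kim & Pilanci (2024) show that sampled patterns approximate two-layer ReLU training within $\mathcal O(\sqrt{\log n})$ on Gaussian data with $n$ proportional to $d$. For threshold networks with a fixed number of neurons, Khalife et al. (2021) give exact algorithms and Froese & Hertrich (2023) give conditional hardness results. We know of no earlier tradeoff between size and accuracy for the deep threshold problem.

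Our semidefinite bound uses the factorization theorem of Fiorini et al. (2012) and Gouveia et al. (2013). It follows the strategy of Lee et al. (2015), which combines a pseudo-density, a low-degree matrix square and a degree reduction. We prove the version that we need in full. Kothari & Lin (2026) recently strengthened that method for constraint satisfaction. Kwan et al. (2022) constructed low-dimensional polytopes whose linear descriptions are almost as large as their vertex sets.

Our dictionary uses chaining with the packing lemma of Haussler (1995), a standard device in discrepancy theory (Matoušek, 1999). The chains are nested as in multilevel range searching (Chazelle et al., 1992), and their index set is that of sparse grids (Smolyak, 1963). Our hard data combine the polynomial designs of Nisan & Wigderson (1994) with boxes inspired by the stretched grids of Bukh et al. (2011).

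### 1.3 Contributions

- In Theorem 3.1, we show that the optimal exponent is $\Theta(d+dm/\log\alpha)$, with absolute constants.
- In Theorem 3.2, we construct a Lasso problem that attains this exponent on every dataset. Its solutions convert into networks of the original architecture.
- In Theorem 3.4, we prove the matching lower bounds. They hold for arbitrary real dictionaries and, when $\alpha\ge dm$, for arbitrary semidefinite programs.
- We show that $n^{d+\varepsilon}$ columns give a constant factor at every depth, while size $n^{d-\varepsilon}$ gives no constant factor.

**Table 1:** Worst-case size of convex programs for $L$-layer threshold networks.

| Result | Factor | Size | Statement |
|---|---|---|---|
| Ergen et al. (2023) | $1$ | $\mathcal O(n^{r\prod_{l\le L-2}m_l})$ | suffices |
| Theorem 3.2 | $8^t$, $t\le m$ | $\mathcal O(n^{2d\lceil m/t\rceil})$ | suffices |
| Theorem 3.2 | constant | $\mathcal O(n^{d+\varepsilon})$ | suffices |
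| Theorem 3.1 | $2\le\alpha\le2^d$ | $n^{\Omega(d+dm/\log\alpha)}$ | needed by any Lasso problem |
| Theorem 3.1 | $dm\le\alpha\le2^d$ | $n^{\Omega(d+dm/\log\alpha)}$ | needed by any semidefinite program |
| Theorem 2.4 | any constant | $n^d/\mathrm{polylog}(n)$ | needed by any semidefinite program |

**Notation and preliminaries:** We write $[n]=\{1,\dots,n\}$. The data $\mathbf X$ consist of $\mathbf x_1,\dots,\mathbf x_n\in\mathbb R^d$ with $d\ge2$, and the labels are $\mathbf y\in\mathbb R^n$. A parallel network is a linear combination of at least $n+1$ subnetworks, each with hidden widths $m_1,\dots,m_{L-2},1$. We put $m:=m_1$ if $L\ge3$ and $m:=1$ if $L=2$. The first layer has biases, so $r\le d+1$. Later layers may have biases or not.

Let $\mathcal H_L(\mathbf X)\subseteq\{0,1\}^n$ be the set of output patterns of one subnetwork, and let $\mathbf D$ have these patterns as columns. Fix $\beta>0$. For any matrix $\mathbf C$ with $n$ rows, define

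$$V_{\mathbf C}(\mathbf y):=\min_{\mathbf w}\tfrac12\|\mathbf C\mathbf w-\mathbf y\|_2^2+\beta\|\mathbf w\|_1,\qquad \|\mathbf y\|_{\mathbf C}:=\inf\{\|\mathbf w\|_1:\mathbf C\mathbf w=\mathbf y\}.$$

By Theorems 2.2 and 3.2 of Ergen et al. (2023), $V_{\mathbf D}(\mathbf y)$ is the optimal value of weight decay regularized training with trainable neuron amplitudes.

The patterns are exactly the restrictions to the data of the functions

$$f(H_1,\dots,H_m),\qquad f\in\mathcal F,\tag{1}$$

where the $H_j$ are arbitrary halfspace indicators and $\mathcal F$ is the set of Boolean functions computed by the later layers. Halfspaces have $\mathcal O(n^d)$ patterns (Cover, 1965), and $|\mathcal F|\le2^{2^m}$. Therefore

$$P:=|\mathcal H_L(\mathbf X)|=\mathcal O(n^{dm}).\tag{2}$$

We consider two kinds of convex programs:

- A *Lasso formulation* of size $s$ has value $\widehat V=V_{\mathbf C}$ for some $\mathbf C\in\mathbb R^{n\times s}$.
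- A *semidefinite formulation* of size $s$ has value
$$\widehat V(\mathbf y)=\inf_{\boldsymbol\xi}\{c(\mathbf y,\boldsymbol\xi):\ \mathbf M(\mathbf y,\boldsymbol\xi)\succeq0,\ \mathbf e(\mathbf y,\boldsymbol\xi)=0\}.$$
Here $c,\mathbf M,\mathbf e$ are affine in $(\mathbf y,\boldsymbol\xi)$ and $\mathbf M$ is a symmetric $s\times s$ matrix. Variables and equations are not counted.

A formulation may depend arbitrarily on $\mathbf X$, $\beta$ and the architecture. It is *$\alpha$-approximate* if $V_{\mathbf D}(\mathbf y)\le\widehat V(\mathbf y)\le\alpha V_{\mathbf D}(\mathbf y)$ for all $\mathbf y$.

Let $s_n(\alpha)$ be the least size that suffices for every dataset of $n$ points. We call $\limsup_n\log s_n(\alpha)/\log n$ the *exponent*, and denote it by $E_{\rm las}(\alpha)$ or $E_{\rm sdp}(\alpha)$. A Lasso problem with $s$ columns is a semidefinite formulation of size $2s+n+1$. Theorem 2.4 gives $E_{\rm las}\ge1$, and so $E_{\rm sdp}\le E_{\rm las}$. In statements about $n\to\infty$, all other parameters are fixed unless they are defined in terms of $n$.

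## 2 Two-layer threshold networks

We first develop the lower bound tools, which apply at every depth, and illustrate them on two layers. For Lasso formulations, approximation has a geometric meaning.

**Proposition 2.1.** *A matrix $\mathbf C$ gives an $\alpha$-approximate formulation if and only if $\|\mathbf y\|_{\mathbf D}\le\|\mathbf y\|_{\mathbf C}\le\alpha\|\mathbf y\|_{\mathbf D}$ for all $\mathbf y$.*

We therefore look for a linear image of the patterns in which they are sparse and spread out. A *$(K,\kappa)$-planting* consists of a finite set $U$, a linear map $\Pi:\mathbb R^n\to\mathbb R^U$ and a nonempty family $\mathcal S$ of $K$-element subsets of $U$, such that:

- **(P1)** Every pattern $\mathbf u$ has $\|\Pi\mathbf u\|_\infty\le\kappa$ and $\|\Pi\mathbf u\|_1\le\kappa K$.
- **(P2)** For every $S\in\mathcal S$ there is a vector $\mathbf u_S$, equal to a pattern or its negative, with $\Pi\mathbf u_S=\mathbf 1_S$.

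With $S$ uniform in $\mathcal S$, we measure the spread by

$$\theta(\ell,R):=\max_{T\subseteq U,\ |T|\le\ell}\ \Pr_S\big[\,|S\cap T|>R\,\big].$$

**Lemma 2.2.** *Given a planting and $R<K/(2\alpha\kappa)$, every $\alpha$-approximate Lasso formulation of size $s$ satisfies $s\,\theta(2\alpha\kappa K,R)\ge1$.*

**Lemma 2.3.** *Given a planting and an integer $1\le R\le K/2$, let $\Psi:=\sum_{i\le2R}\binom Ki$. Suppose that*

$$16P\Psi\exp\!\big(-K/(128\alpha^2\kappa^2)\big)\le1.\tag{3}$$

*Then every $\alpha$-approximate semidefinite formulation of size $s$ satisfies*

$$(s+1)\,\theta\big(18K\Psi\ln(s+2),\,R\big)\ge2^{-13}\Psi^{-2}.$$

For a single neuron, we place the data on parallel lines and let $\Pi$ record where the hyperplane crosses each line.

**Theorem 2.4.** *Fix $\alpha\ge1$ and any architecture. For all large $n$ there are $n$ points on which every $\alpha$-approximate formulation, of either kind, has size at least $n^d/(\log n)^{\mathcal O(1)}$. In particular, two-layer networks have $E_{\rm las}(\alpha)=E_{\rm sdp}(\alpha)=d$.*

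Thus a constant loss in the objective does not lower the exponent of the two-layer Lasso problem. Deep networks behave differently.

## 3 Deep threshold networks

We now state our main result.

**Theorem 3.1.** *There is an absolute constant $c>0$ with the following property. Let $\alpha\ge2$ and $\min\{m,\log_2\alpha\}\le d$. Then, for every depth and all later widths,*

$$c\Big(d+\frac{dm}{\log_2\alpha}\Big)\ \le\ E_{\rm las}(\alpha)\ \le\ 2d+\frac{12\,dm}{\log_2\alpha}.$$

*If also $\alpha\ge dm$, the same bounds hold for $E_{\rm sdp}(\alpha)$. Moreover, for all $d$ and $m$, both exponents tend to $d$ as $\alpha\to\infty$.*

Theorem 3.1 covers every $\alpha\ge2$ when $m\le d$, and every width when $\alpha\le2^d$.

### 3.1 Compressed convex formulation

**Theorem 3.2.** *Let $1\le t\le m$ and $\tau\ge1$ be integers. Every dataset has a Lasso formulation with*

$$\text{factor}\quad 2^t\binom{t+\tau}{t}\qquad\text{and size}\quad\mathcal O\big(n^{d\lceil m/t\rceil(1+t/\tau)}\big).$$

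*The implied constant depends only on $d,m,\tau$. Each column is $2^{-t}$ times a signed sum of at most $2^t$ patterns.*

To build the columns, we split the first layer into $t$ blocks. We write the first block as a coarse approximation plus successively finer corrections. A fine correction is expensive to specify, but it changes few samples, and the next block only has to be approximated on those samples. As a result, the blocks share one precision budget.

A solution of this Lasso problem yields a network. We replace each column by its subnetworks, which preserves the predictions and does not increase the $\ell_1$ penalty.

### 3.2 A dataset with incompressible arrangements

We next construct data on which many groups of $t$ first-layer neurons interact. Fix an integer $1\le t\le\min\{m,\lceil d/2\rceil\}$ and positive integers $k\ge d$ and $q_0$. Put

$$h:=\lfloor m/t\rfloor,\qquad q:=dk^dq_0,\qquad G:=mt^2(hq)^t,\qquad\gamma:=1/(5t^2).$$

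For $i\in[k]$, $\mathbf v\in[hq]^t$, $\nu\in[G]$ and $\boldsymbol\eta\in\{\pm1\}^t$, the dataset contains

$$\mathbf x_{i,\mathbf v,\nu,\boldsymbol\eta}:=\big(i,i^2,\dots,i^{d-t};\ v_1+\eta_1\gamma^{\nu},\ v_2+\eta_2\gamma^{2\nu},\ \dots,\ v_t+\eta_t\gamma^{t\nu}\big).\tag{4}$$

The index $i$ selects a $t$-dimensional affine subspace, which we call a *fiber*. Each grid point $\mathbf v$ of a fiber is surrounded by $G$ boxes of very different shapes. We set $U:=[k]\times[hq]^t$ and average the mixed differences over the boxes:

$$(\Pi\mathbf u)_{i,\mathbf v}:=\frac{(-1)^{\sum_a\lceil v_a/q\rceil}}{G}\sum_{\nu=1}^G\ \sum_{\boldsymbol\eta\in\{\pm1\}^t}\eta_1\cdots\eta_t\,u(\mathbf x_{i,\mathbf v,\nu,\boldsymbol\eta}).\tag{5}$$

**Example 3.1.** For $t=2$, the boxes around one grid point form the planar set $\{(\pm\gamma^\nu,\pm\gamma^{2\nu}):\nu\in[G]\}$. The positive quadrant has mixed difference $1$ on every box. For an affine function, one of its three terms dominates on all but at most three boxes. On those boxes the corresponding halfplane depends on at most one coordinate, so its average mixed difference is at most $6/G$ in absolute value. Thus (5) detects corners and nearly ignores single hyperplanes, including slanted ones.

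**Lemma 3.3.** *The map (5) belongs to a planting with $K=kh^t$ and $\kappa=14^t$. If $0<\varepsilon<1$, $k\ge td\varepsilon^{-t}$ and $\ell\le q_0$, then*

$$\theta(\ell,2\varepsilon^tK)\le2^m(\ell/q_0)^{\varepsilon dm/4}.$$

Lemma 3.3 explains the tradeoff. Knowing an $\varepsilon$ fraction of the hyperplanes reveals at most an $\varepsilon^t$ fraction of their corners, which produces a gap exponential in $t$. In exchange, $n$ points only allow the resolution $q_0\approx n^{1/(2t)}$.

**Theorem 3.4.** *There is an absolute constant $c_0>0$ such that, for every $\alpha\ge1$ and every integer $1\le t\le\min\{m,\lceil d/2\rceil\}$,*

$$E_{\rm las}(\alpha)\ge\frac{dm}{456\,t}\,\alpha^{-1/t},\qquad E_{\rm sdp}(\alpha)\ge c_0\,\frac{dm}{t}\,(\alpha dm)^{-4/t}.$$

### 3.3 Training complexity

The exponents are nonincreasing in $\alpha$, and our results give three regimes:

- **Exact training.** The Lasso exponent is $\Theta(dm)$. If $dm\le2^d$, exact semidefinite formulations have exponent $\Omega(dm/\log(dm))$.
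- **Moderate factors.** For $2\le\alpha\le2^{\min\{m,d\}}$, the Lasso exponent is $\Theta(dm/\log\alpha)$. The lower bound applies to every way of subsampling patterns without seeing the labels.
- **Large constant factors.** Taking $t=m$ and $\tau=\lceil dm/\varepsilon\rceil$ gives $\mathcal O(n^{d+\varepsilon})$ columns. No constant factor is possible below exponent $d$.

## 4 Extensions to other loss functions

The squared loss plays only a small role in the proofs. Let $\Phi:\mathbb R^n\to[0,\infty)$ be convex, with $\Phi(0)=0$ and $\Phi(\mathbf r)/\|\mathbf r\|_2\to\infty$ as $\|\mathbf r\|_2\to\infty$.

**Corollary 4.1.** *If the loss in $V_{\mathbf C}$ is replaced by $\Phi(\mathbf C\mathbf w-\mathbf y)$, then all our bounds for Lasso formulations and all our lower bounds for semidefinite formulations remain valid.*

## 5 Conclusion

We determined, up to absolute constants in the exponent, how far the Lasso formulation of deep threshold networks can be compressed. The answer depends on the architecture only through its first layer.

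Two ranges remain open. For $\alpha<dm$, our semidefinite bound can be weaker than our Lasso bound. When both $m$ and $\log_2\alpha$ exceed $d$, Theorems 3.2 and 3.4 hold but need not match. The lower bounds concern programs that must work for all labels, and the dataset (4) has exponentially small separations. It would be interesting to find the tradeoff for random or well-separated data.

# Appendix

## A Proofs

### A.1 Proposition 2.1

If $\|\mathbf C^T\mathbf z\|_\infty\le\beta$, then for every $\mathbf w$,

$$\tfrac12\|\mathbf C\mathbf w-\mathbf y\|_2^2\ge\mathbf z^T(\mathbf y-\mathbf C\mathbf w)-\tfrac12\|\mathbf z\|_2^2,\qquad\beta\|\mathbf w\|_1\ge\mathbf z^T\mathbf C\mathbf w.$$

Adding these inequalities gives the lower bound in

$$\mathbf z^T\mathbf y-\tfrac12\|\mathbf z\|_2^2\ \le\ V_{\mathbf C}(\mathbf y)\ \le\ \beta\|\mathbf y\|_{\mathbf C},\tag{6}$$

and interpolating $\mathbf y$ gives the upper bound. By linear programming duality, the supremum of $\mathbf z^T\mathbf y$ over such $\mathbf z$ is $\beta\|\mathbf y\|_{\mathbf C}$, possibly infinite. Hence $V_{\mathbf C}(\Lambda\mathbf y)/\Lambda\to\beta\|\mathbf y\|_{\mathbf C}$ as $\Lambda\to\infty$. The same holds for $\mathbf D$, which proves necessity.

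Sufficiency follows from $V_{\mathbf C}(\mathbf y)=\min_{\mathbf u}\frac12\|\mathbf u-\mathbf y\|_2^2+\beta\|\mathbf u\|_{\mathbf C}$, since the loss is nonnegative and $\alpha\ge1$. ∎

### A.2 Lemma 2.2

By Proposition 2.1, every column $\mathbf c$ has $\|\mathbf c\|_{\mathbf D}\le1$, so it obeys the bounds in (P1). The set

$$T_{\mathbf c}:=\{e\in U:|(\Pi\mathbf c)_e|\ge1/(2\alpha)\}$$

therefore has at most $2\alpha\kappa K$ elements.

Fix $S\in\mathcal S$. Since $\|\mathbf u_S\|_{\mathbf C}\le\alpha$ and $\mathbf 1_S^T\Pi\mathbf u_S=K$, some column satisfies $\sum_{e\in S}|(\Pi\mathbf c)_e|\ge K/\alpha$. Coordinates outside $T_{\mathbf c}$ contribute at most $K/(2\alpha)$, and each of the others contributes at most $\kappa$. Thus $|S\cap T_{\mathbf c}|\ge K/(2\alpha\kappa)>R$. A union bound over the $s$ columns finishes the proof. ∎

### A.3 Lemma 2.3

Expectations are over uniform $\mathbf g\in\{\pm1\}^U$. Put $N:=|\mathcal S|$ and $b:=s+1$.

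**Step 1: valid inequalities.** Let $\mathcal G$ be the set of $\mathbf g$ with $|\mathbf g^T\Pi\mathbf u|\le K/(8\alpha)$ for all patterns $\mathbf u$. By (P1), $\|\Pi\mathbf u\|_2^2\le\kappa^2K$. Hoeffding's inequality and (3) give

$$\Pr[\mathbf g\notin\mathcal G]\le2P\exp\!\big(-K/(128\alpha^2\kappa^2)\big)\le1/(8\Psi).\tag{7}$$

Let $\mathbf z_{\mathbf g}:=(8\alpha\beta/K)\Pi^T\mathbf g$ and $Z:=\max_{\mathbf g}\frac12\|\mathbf z_{\mathbf g}\|_2^2$. For $\mathbf g\in\mathcal G$ we have $\|\mathbf D^T\mathbf z_{\mathbf g}\|_\infty\le\beta$. Every feasible $\zeta=(\mathbf y,\boldsymbol\xi)$ has $c(\zeta)\ge V_{\mathbf D}(\mathbf y)$. By (6), the affine function

$$\mathcal L_{\mathbf g}(\zeta):=c(\zeta)+Z-\mathbf z_{\mathbf g}^T\mathbf y$$

is therefore nonnegative on the feasible set.

Choose $\Lambda>0$ with $Z\le2\alpha\beta\Lambda$. Since $\widehat V(\Lambda\mathbf u_S)\le\alpha\beta\Lambda$, there is a feasible $\zeta_S=(\Lambda\mathbf u_S,\boldsymbol\xi_S)$ with $0\le c(\zeta_S)\le2\alpha\beta\Lambda$. By (P2),

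$$\phi_S(\mathbf g):=\frac{\mathcal L_{\mathbf g}(\zeta_S)}{8\alpha\beta\Lambda}=a_S-\frac1K\sum_{e\in S}g_e,\qquad0\le a_S\le\tfrac12.$$

We have $|\phi_S|\le2$ everywhere and $\phi_S\le1$ on $\mathcal G$.

**Step 2: factorization.** Choose a feasible $\zeta_0$ at which $\mathbf M$ has maximal rank. Its kernel lies in the kernel of $\mathbf M(\zeta)$ for every feasible $\zeta$, since otherwise the midpoint would have larger rank. Restrict $\zeta$ to the affine hull of the feasible set, and restrict $\mathbf M$ to the orthogonal complement of this kernel. The resulting system is strictly feasible.

For $\mathbf g\in\mathcal G$, semidefinite duality now writes $\mathcal L_{\mathbf g}$ on this hull as a nonnegative constant plus $\operatorname{tr}(\mathbf A\mathbf M)$ with $\mathbf A\succeq0$. Taking $\mathbf B_S:=\operatorname{diag}(1,\mathbf M(\zeta_S))$, we obtain positive semidefinite matrices of order at most $b$ with

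$$\phi_S(\mathbf g)=\operatorname{tr}(\mathbf A_{\mathbf g}\mathbf B_S)\qquad(\mathbf g\in\mathcal G,\ S\in\mathcal S).$$

Restrict to the range of $\boldsymbol\Sigma:=\sum_S\mathbf B_S$. Replace $\mathbf B_S$ by $\boldsymbol\Sigma^{-1/2}\mathbf B_S\boldsymbol\Sigma^{-1/2}$ and $\mathbf A_{\mathbf g}$ by $\boldsymbol\Sigma^{1/2}\mathbf A_{\mathbf g}\boldsymbol\Sigma^{1/2}$. Then $\sum_S\mathbf B_S=\mathbf I$ and $\operatorname{tr}\mathbf A_{\mathbf g}=\sum_S\phi_S(\mathbf g)\le N$. By Markov's inequality, the family

$$\mathcal S_0:=\{S:\operatorname{tr}\mathbf B_S\le2b/N\}$$

has at least $N/2$ members.

**Step 3: a matrix with a negative eigenvalue.** Define

$$\psi_S(\mathbf g):=\sum_{T\subseteq S,\ |T|\le2R}\ \prod_{e\in T}g_e,$$

so that $|\psi_S|\le\Psi$. If each monomial of a multilinear polynomial $p$ has at most $2R$ variables in $S$, orthogonality of monomials gives

$$\mathbb E[\psi_Sp]=\mathbb E[\,p\mid g_e=1\text{ for all }e\in S\,].\tag{8}$$

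In particular, $\mathbb E[\psi_S\phi_S]=a_S-1\le-\frac12$. By (7), $\mathbb E[\mathbb 1_{\mathcal G}\psi_S\phi_S]\le-\frac14$.

Let $\mathbf F(\mathbf g):=\sum_{S\in\mathcal S_0}\psi_S(\mathbf g)\mathbf B_S$ and $\lambda(\mathbf g):=\max\{0,-\lambda_{\min}(\mathbf F(\mathbf g))\}$. Then $-\Psi\mathbf I\preceq\mathbf F\preceq\Psi\mathbf I$, and

$$-N\,\mathbb E\lambda\le\mathbb E[\mathbb 1_{\mathcal G}\operatorname{tr}(\mathbf A_{\mathbf g}\mathbf F)]\le-N/8.$$

Hence $\mathbb E\lambda\ge1/8$.

**Step 4: low-degree squares.** Put

$$\mathbf W:=\mathbf I-\mathbf F/\Psi\succeq0,\qquad j:=\lceil17\Psi\ln(b+1)\rceil,\qquad\mathbf Q:=\mathbf W^j.$$

The entries of $\mathbf Q$ have degree at most $2Rj\le\ell:=18K\Psi\ln(s+2)$. Write $\theta:=\theta(\ell,R)$. For matrix-valued functions, write $\|\cdot\|^2:=\mathbb E\|\cdot\|_F^2$.

For each $S$, split $\mathbf Q=\mathbf Q_S'+\mathbf Q_S''$, where $\mathbf Q_S'$ collects the monomials with at most $R$ variables in $S$. Let $\mathbf Y_S':=\mathbf B_S^{1/2}\mathbf Q_S'$ and $\mathbf Y_S'':=\mathbf B_S^{1/2}\mathbf Q_S''$. These two functions are orthogonal, so $\|2\mathbf Y_S'+\mathbf Y_S''\|\le2\|\mathbf B_S^{1/2}\mathbf Q\|$. By (8), $\mathbb E[\psi_S\|\mathbf Y_S'\|_F^2]\ge0$. Consequently,

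$$\mathbb E[\psi_S\operatorname{tr}(\mathbf B_S\mathbf Q^2)]\ge\mathbb E[\psi_S\langle\mathbf Y_S'',2\mathbf Y_S'+\mathbf Y_S''\rangle]\ge-2\Psi\,\|\mathbf Y_S''\|\,\|\mathbf B_S^{1/2}\mathbf Q\|.$$

Each monomial of $\mathbf Q$ belongs to $\mathbf Q_S''$ for at most $\theta N$ sets $S$. Parseval's identity and Step 2 give

$$\sum_{S\in\mathcal S_0}\|\mathbf Y_S''\|^2\le\frac{2b}N\sum_S\|\mathbf Q_S''\|^2\le2b\theta\|\mathbf Q\|^2,\qquad\sum_{S\in\mathcal S_0}\|\mathbf B_S^{1/2}\mathbf Q\|^2\le\|\mathbf Q\|^2.$$

Summing over $\mathcal S_0$ and applying Cauchy–Schwarz, we get

$$\mathbb E\operatorname{tr}(\mathbf F\mathbf W^{2j})\ge-\Psi\delta\,\mathbb E\operatorname{tr}\mathbf W^{2j},\qquad\delta:=\sqrt{8b\theta}.\tag{9}$$

**Step 5: comparing moments.** The numbers $\mu_i:=\mathbb E\operatorname{tr}\mathbf W^i$ are positive by Step 3. They are moments of a measure on $[0,\infty)$, so the ratios $\mu_{i+1}/\mu_i$ are nondecreasing. Inequality (9) says that $\mu_{2j+1}\le(1+\delta)\mu_{2j}$. Hence $\mu_{2j}\le b(1+\delta)^{2j}$.

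Pointwise, $(1+\lambda/\Psi)^{2j}\le1+\operatorname{tr}\mathbf W^{2j}$. By Jensen's inequality and Step 3,

$$\Big(1+\frac1{8\Psi}\Big)^{2j}\le(b+1)(1+\delta)^{2j}.$$

Suppose that $\delta\le1/(32\Psi)$. Taking logarithms and using $x/2\le\ln(1+x)\le x$ on $[0,1]$ gives $j\le16\Psi\ln(b+1)$, a contradiction. Therefore $8b\theta>2^{-10}\Psi^{-2}$. ∎

### A.4 Theorem 2.4

Let $k:=\lceil\ln^2n\rceil$ and $q:=dk^dq_0$, where $q_0$ is the largest integer with $2kq\le n$. Then $q_0\ge n/(\log n)^{\mathcal O(1)}$. Take the points

$$\mathbf x^\pm_{i,v}:=(i,i^2,\dots,i^{d-1},v\pm\tfrac14),\qquad(i,v)\in U:=[k]\times[q],$$

and add arbitrary points to reach $n$. Define $(\Pi\mathbf u)_{i,v}:=u(\mathbf x^+_{i,v})-u(\mathbf x^-_{i,v})$. For each $i$, a halfspace separates at most one of these pairs. By (1), property (P1) holds with $K=k$ and $\kappa=m$.

Let $p$ range over polynomials of degree below $d$ whose $d$ coefficients lie in $[q_0]$. Let $\mathcal S$ consist of their graphs $\{(i,p(i)):i\in[k]\}$. The value $p(i)$ is an affine function of the first $d-1$ coordinates. If $H$ is the halfspace above the graph of this affine function, then $\Pi H$ is the indicator of the graph of $p$. A later layer can compute $\sigma(-H)=1-H$, so at every depth $H$ or $1-H$ is a pattern. Since $\Pi$ annihilates constants, (P2) holds.

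Any $d$ points of a graph determine its polynomial, so $\theta(\ell,d-1)\le(\ell/q_0)^d$. Take $R=d-1$. Lemma 2.2 gives the claim for Lasso formulations. For semidefinite formulations, $\Psi\le(k+1)^{2d}$, and (3) holds for large $n$ by (2). We may assume $s\le n^d$. The first argument of $\theta$ in Lemma 2.3 is then polylogarithmic, and the claim follows.

For two layers, (2) gives the matching upper bound. ∎

### A.5 Theorem 3.2

We use the packing lemma (Haussler, 1995; Matoušek, 1999, Lemma 5.14) in the following form. *For every finite multiset $Y\subset\mathbb R^d$ and every $M\ge1$, there are at most $C_dM^d$ halfspaces such that every halfspace differs from one of them on at most $|Y|/M$ points of $Y$.*

**Increments.** Let $n\ge2$, $\rho:=n^{1/\tau}$ and $\bar h:=\lceil m/t\rceil$. Split the first layer into $t$ blocks of at most $\bar h$ neurons. A *setting* $\omega$ of a block assigns a halfspace to each of its neurons. Let $\mathbf e_\omega(\mathbf x)$ be the standard basis vector indexed by the block's binary output at $\mathbf x$. Every $f\in\mathcal F$ defines a multilinear form $\bar f$ for which (1) equals

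$$\bar f(\mathbf e_{\omega_1}(\mathbf x),\dots,\mathbf e_{\omega_t}(\mathbf x)).$$

Fix a block, a nonempty set $Y$ of samples and an integer $b\ge1$. Apply the packing lemma to each neuron with $M=\bar h\rho^b$. This gives a set $\mathcal N_b$ of $\mathcal O(\rho^{bd\bar h})$ settings. It also gives a map $\pi_b$ into $\mathcal N_b$ such that $\omega$ and $\pi_b(\omega)$ differ on at most $|Y|\rho^{-b}$ samples of $Y$. We fix these choices once for each block and each $Y$.

The *increments* for this block and $Y$ are the following functions on $\mathbb R^d$:

- Order $0$: the functions $\mathbf e_\omega$ with $\omega\in\mathcal N_1$.
- Order $b\in[\tau]$: the functions $\mathbf e_\omega-\mathbf e_{\pi_b(\omega)}$ with $\omega\in\mathcal N_{b+1}$.

There are $\mathcal O(\rho^{(b+1)d\bar h})$ increments of order $b$. Each is nonzero on at most $|Y|\rho^{-b}$ samples of $Y$.

Given any setting $\omega$, put $\omega^{\tau+1}:=\pi_{\tau+1}(\omega)$ and $\omega^b:=\pi_b(\omega^{b+1})$ for $b=\tau,\dots,1$. Since $|Y|\rho^{-\tau-1}<1$, the settings $\omega$ and $\omega^{\tau+1}$ agree on $Y$. Therefore

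$$\mathbf e_\omega=\mathbf e_{\omega^1}+\sum_{b=1}^\tau(\mathbf e_{\omega^{b+1}}-\mathbf e_{\omega^b})\qquad\text{on }Y,\tag{10}$$

with one increment of each order.

**Columns.** Let $Y_0$ be the whole dataset. A *chain* is a sequence $\Delta_1,\dots,\Delta_t$ in which $\Delta_a$ is an increment for block $a$ and $Y_{a-1}$, and

$$Y_a:=\{\mathbf x\in Y_{a-1}:\Delta_a(\mathbf x)\ne0\}$$

is nonempty. For each chain and each $f\in\mathcal F$, the matrix $\mathbf C$ has the column

$$\big(2^{-t}\,\bar f(\Delta_1(\mathbf x_i),\dots,\Delta_t(\mathbf x_i))\big)_{i\in[n]}.$$

By multilinearity, this is $2^{-t}$ times a signed sum of at most $2^t$ patterns. Hence $\|\cdot\|_{\mathbf D}\le\|\cdot\|_{\mathbf C}$.

**Size.** If a chain has orders $b_1,\dots,b_t$, then $1\le|Y_t|\le n\rho^{-\sum_ab_a}$, so $\sum_ab_a\le\tau$. There are $\binom{t+\tau}t$ such order vectors. For each of them, the number of chains is

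$$\mathcal O\Big(\prod_a\rho^{(b_a+1)d\bar h}\Big)=\mathcal O\big(\rho^{(\tau+t)d\bar h}\big)=\mathcal O\big(n^{d\bar h(1+t/\tau)}\big).$$

The choice of $f$ contributes a factor of at most $2^{2^m}$.

**Factor.** Take a pattern and expand its first argument by (10) on $Y_0$. Each resulting term vanishes on the samples outside its set $Y_1$. We may therefore expand its second argument by (10) on $Y_1$ without changing its value on any sample. Continue through all blocks, and discard a term whenever its set $Y_a$ is empty.

This writes the pattern as $2^t$ times a sum of columns, with at most one column for each order vector. Thus $\|\cdot\|_{\mathbf C}\le2^t\binom{t+\tau}t\|\cdot\|_{\mathbf D}$, and Proposition 2.1 applies. ∎

### A.6 Lemma 3.3

**Property (P1).** Fix a pattern $\mathbf u$ and its $m$ first-layer neurons. Clearly $\|\Pi\mathbf u\|_\infty\le2^t$.

Fix $(i,\mathbf v)\in U$. On the boxes around this point, the preactivation of a neuron has the form

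$$w_0+\sum_{a=1}^tw_a\gamma^{a\nu}\eta_a,\tag{11}$$

where $w_0,\dots,w_t$ do not depend on $\nu$. Call $\nu$ *bad* if, for some neuron, two nonzero numbers among $|w_a|\gamma^{a\nu}$, $0\le a\le t$, have ratio in $[1/(2t),2t]$. Each such ratio is monotone in $\nu$ and changes by a factor of at least $5t^2$ at every step. So each pair of terms makes at most one scale bad, and there are at most $m\binom{t+1}2\le mt^2$ bad scales.

At any other scale, each preactivation is either identically zero or has a term whose magnitude exceeds twice the sum of the other magnitudes. The neuron is then constant on the box, or it depends only on the sign $\eta_a$ of its dominant term.

Call $(i,\mathbf v)$ *active* if, at some scale that is not bad, every $a\in[t]$ is the dominant index of some neuron. If $(i,\mathbf v)$ is not active, then at each such scale $\mathbf u$ is independent of some $\eta_a$, and the inner sum in (5) vanishes. In that case

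$$|(\Pi\mathbf u)_{i,\mathbf v}|\le2^tmt^2/G=2^t(hq)^{-t}.\tag{12}$$

Suppose now that $(i,\mathbf v)$ is active. Choose one neuron for each $a$ at a witnessing scale. These $t$ neurons are distinct. Let $\boldsymbol\eta$ range over $\mathbb R^t$, which parametrizes the fiber, and set their preactivations (11) to zero. Dividing by the dominant coefficients gives

$$\eta_a=c_{a0}+\sum_{a'\in[t]\setminus\{a\}}c_{aa'}\eta_{a'},\qquad|c_{a0}|+\sum_{a'\in[t]\setminus\{a\}}|c_{aa'}|<\tfrac12.$$

The right side is an $\ell_\infty$ contraction that maps $[-1,1]^t$ into itself. Thus the $t$ hyperplanes have exactly one common point in the fiber, and it lies within $\ell_\infty$ distance $\gamma<1/2$ of $\mathbf v$. A set of $t$ neurons therefore serves at most one grid point per fiber. Each fiber has at most $\binom mt$ active points.

Since $m\le2th$, we have $\binom mt\le(2eh)^t\le(6h)^t$. Together with (12), this gives

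$$\|\Pi\mathbf u\|_1\le k2^t\Big(\binom mt+1\Big)\le k2^t(7h)^t=14^tK.$$

**Property (P2).** Let $d':=d-t+1\ge d/2$. For each $(a,j)\in[t]\times[h]$, choose a polynomial $p_{a,j}$ of degree below $d'$ whose $d'$ coefficients lie in $[q_0]$. Its values on $[k]$ lie in $[q]$. Put

$$\vartheta_{a,j}(i):=(j-1)q+p_{a,j}(i),$$

which is strictly increasing in $j$. Let $\mathcal S$ consist of the sets

$$S=\big\{\big(i,(\vartheta_{1,j_1}(i),\dots,\vartheta_{t,j_t}(i))\big):i\in[k],\ j_1,\dots,j_t\in[h]\big\}$$

obtained from all choices of polynomials. Each has $K=kh^t$ elements. Distinct choices give distinct sets because $k\ge d$.

Denote the last $t$ coordinates of a point by $z_1,\dots,z_t$. Since $\vartheta_{a,j}(i)$ is affine in the first $d-t$ coordinates, $th\le m$ first-layer neurons can compute $H_{a,j}:=\mathbb 1\{z_a\ge\vartheta_{a,j}(i)\}$. The thresholds increase in $j$, so on the points (4),

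$$\chi_a:=\sum_{j=1}^h(-1)^{j-1}H_{a,j}\in\{0,1\}.$$

One second-layer neuron computes

$$u=\sigma\Big(-\sum_a\chi_a\Big)=\prod_a(1-\chi_a).$$

The factor $1-\chi_a$ jumps by $(-1)^j$ at $z_a=\vartheta_{a,j}(i)$ and is constant between these values. The inner sum in (5) is the product of the jumps at $v_1,\dots,v_t$. It equals $(-1)^{\sum_a\lceil v_a/q\rceil}$ if $(i,\mathbf v)\in S$, and $0$ otherwise. Hence $\Pi\mathbf u=\mathbf 1_S$.

Each further layer can apply $u\mapsto\sigma(-u)=1-u$, which only changes the sign of $\Pi\mathbf u$. If $L=2$, then $t=h=1$ and we use $H_{1,1}=1-u$. This proves (P2).

**Spread.** Fix $T\subseteq U$ with $|T|\le\ell$, and choose the polynomials independently and uniformly. Say that $T$ *hits* $(a,j)$ at $i$ if it contains some $(i,\mathbf v)$ with $v_a=\vartheta_{a,j}(i)$. Call $(a,j)$ *exposed* if it is hit at $d'$ or more values of $i$.

An exposed polynomial is determined by $d'$ elements of $T$. Thus the pairs are exposed independently, each with probability at most $(\ell/q_0)^{d'}$. The probability that more than $\varepsilon th$ pairs are exposed is at most

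$$2^{th}(\ell/q_0)^{d'\varepsilon th}\le2^m(\ell/q_0)^{\varepsilon dm/4}.$$

Suppose that at most $\varepsilon th$ pairs are exposed. Index the elements of $S\cap T$ by $(i,j_1,\dots,j_t)$ and split them into two classes.

- All pairs $(a,j_a)$ are exposed. By the AM–GM inequality, there are at most $k(\varepsilon h)^t=\varepsilon^tK$ such elements.
- Some pair $(a,j_a)$ is not exposed. Then $i$ is one of fewer than $d'$ places where that pair is hit. There are at most $th\cdot d'\cdot h^{t-1}\le tdh^t\le\varepsilon^tK$ such elements.

Therefore $|S\cap T|\le2\varepsilon^tK$. ∎

### A.7 Theorem 3.4

The dataset (4) has $kmt^22^t(hq)^{2t}$ points. In both parts below, $k=\Theta(\log n)$. We take the largest $q_0$ for which there are at most $n$ points, and add arbitrary points that $\Pi$ ignores. Then

$$q_0=n^{1/(2t)-o(1)}.$$

The condition $k\ge td\varepsilon^{-t}$ holds for every fixed $\varepsilon$ once $n$ is large.

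**Lasso formulations.** Take $k:=\lceil\ln n\rceil$ and $\varepsilon:=\alpha^{-1/t}/57$. Since $57^t>4\cdot14^t$, we have $R:=2\varepsilon^tK<K/(2\alpha\kappa)$. Also $2\alpha\kappa K=\mathcal O(\log n)$. Lemmas 2.2 and 3.3 give

$$s\ge n^{\varepsilon dm/(8t)-o(1)},$$

which is the first claim.

**Semidefinite formulations.** Take

$$\Gamma:=256\alpha^2\kappa^2dm,\qquad k:=\lceil\Gamma h^{-t}\ln n\rceil,\qquad\varepsilon:=(32t\Gamma)^{-2/t},\qquad R:=\lfloor2\varepsilon^tK\rfloor.$$

Then $\Gamma\ln n\le K\le\Gamma\ln n+h^t$, and $1\le R\le K/2$ for large $n$. For $x\le1/2$, the entropy bound gives $\sum_{i\le xK}\binom Ki\le e^{2\sqrt xK}$. Hence

$$\Psi\le\exp(4\varepsilon^{t/2}K)=\mathcal O(n^{1/(8t)}).$$

The exponential in (3) is at most $n^{-2dm}$, so (3) holds for large $n$ by (2).

We may assume $s\le n^{dm}$. Then $\ell:=18K\Psi\ln(s+2)\le n^{1/(8t)+o(1)}$, and $\ell/q_0\le n^{-3/(8t)+o(1)}$. Intersection sizes are integers, so $\theta(\ell,R)=\theta(\ell,2\varepsilon^tK)$. Lemmas 2.3 and 3.3 now give

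$$E_{\rm sdp}(\alpha)\ge\frac{3\varepsilon dm}{32t}-\frac1{4t}.$$

By Theorem 2.4, $E_{\rm sdp}(\alpha)\ge2$, so the last term is at most $E_{\rm sdp}(\alpha)/8$. Thus $E_{\rm sdp}(\alpha)\ge\varepsilon dm/(12t)$. Finally,

$$\varepsilon=(2^{13}t\cdot196^t\alpha^2dm)^{-2/t}\ge(2^{14}\cdot196)^{-2}(\alpha dm)^{-4/t}.\qquad∎$$

### A.8 Theorem 3.1

Write $A:=\log_2\alpha\ge1$.

**Upper bound.** If $A<3$, the exact formulation has exponent at most $dm\le3dm/A$ by (2). Otherwise apply Theorem 3.2 with $t=\tau=\min\{m,\lfloor A/3\rfloor\}$. The factor is at most $8^t\le\alpha$, and the exponent is at most $2d\lceil m/t\rceil$. This equals $2d$ if $t=m$. If $t<m$, then $t\ge A/6$ and it is at most $2d+12dm/A$.

**Lower bound.** Both exponents are at least $d$ by Theorem 2.4, which suffices when $A>m$. If $A\le m$, the hypothesis gives $A\le d$. Then $t:=\lceil A/2\rceil$ is admissible in Theorem 3.4 and satisfies $A/2\le t\le A$. Since $\alpha^{-1/t}\ge1/4$, we get

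$$E_{\rm las}(\alpha)\ge\frac{dm}{1824A}.$$

If $\alpha\ge dm$, then $(\alpha dm)^{-4/t}\ge2^{-16}$, and so $E_{\rm sdp}(\alpha)\ge2^{-16}c_0\,dm/A$. Averaging each bound with the bound $d$ proves the claim.

**Limit.** Theorem 3.2 with $t=m$ gives exponent at most $d(1+m/\tau)$ as soon as $\alpha\ge2^m\binom{m+\tau}m$. Let $\tau\to\infty$ and use Theorem 2.4. ∎

### A.9 Corollary 4.1

Superlinear growth makes the conjugate $\Phi^*$ finite everywhere. By Fenchel's inequality and $\Phi(0)=0$, inequality (6) holds with $\Phi^*(-\mathbf z)$ in place of $\frac12\|\mathbf z\|_2^2$. The proof of Proposition 2.1 is otherwise unchanged. In Lemma 2.3, set $Z:=\max_{\mathbf g}\Phi^*(-\mathbf z_{\mathbf g})\ge0$. The only other use of the squared loss is the inequality $E_{\rm sdp}\le E_{\rm las}$, which the corollary does not need. ∎
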